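# Four Groups Suffice: Spectrum-Preserving Worker Grouping for Group ADMM on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censored and quantized generalized group ADMM (CQ-GGADMM) requires a bipartite network. On a general network, dividing the workers into groups that take turns discards every link inside a group. We ask how many groups are needed for this to cost only a constant factor in the whole Laplacian. We prove that four always suffice: every weighted graph $G$ has a 4-colorable spanning subgraph $H$, with the original weights, such that $L_H\succeq L_G/1080$. Hence two head–tail splits suffice, whereas one split guarantees only a factor $1/N$ for $N$ workers, which is tight. For $M$ topologies on the same workers, $2M+2$ groups suffice simultaneously and $2M$ can be necessary. The main tool is a matrix form of greedy coloring: when the traces of the edge matrices have degeneracy at most $D$, then $D+2$ colors suffice and $D+1$ need not. Whether three groups suffice for a single network remains open.

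## I. Introduction

In decentralized learning, workers train a common model by exchanging messages with their neighbors, and the speed of training depends on how well the network is connected. Group ADMM [2] organizes the exchange by letting a head group and a tail group transmit in turn. Ben Issaid, Elgabli, Park, Bennis and Debbah [1] extended it to every connected bipartite network, and added censoring and quantization to obtain CQ-GGADMM.

A physical network is seldom bipartite. If each worker broadcasts once per iteration and cannot listen at the same time, a link between two workers of the same group is unusable. Keeping every link takes as many groups as the chromatic number, which can be $N$. This raises the question studied here: *how few groups can preserve, up to an absolute constant, the entire Laplacian of an arbitrary network?* Three lines of earlier work bear on it.

*a) Alternating Updates:* D-ADMM [3] schedules the workers by a proper coloring, and the method of [4] updates them one at a time. Sun et al. [5] restore bipartiteness by subdividing edges with auxiliary variables. These methods keep every link, at the price of more phases or more variables.

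*b) Colorable Subgraphs:* By an argument going back to Erdős, a maximum $K$-cut retains a $1-1/K$ fraction of every edge cut; see [6] for $K=2$. Preserving cuts does not preserve the Laplacian, as odd rings show. The closest spectral result we know is Spielman's light-set problem [8, Question 6]: there is a set $S$ of $\Omega(\varepsilon N)$ vertices with $L_{G[S]}\preceq\varepsilon L_G$. Its solutions use the barrier method of [9] to select or color a fraction of the vertices. Here every vertex must be colored, with very few colors.

*c) Interlacing Polynomials:* Marcus, Spielman and Srivastava [10] control a sum of matrices chosen from fixed lists. Cohen, Brändén and Bownik removed their rank-one assumption (see [11], [12]), and algorithmic and higher-rank signing versions appeared recently [13], [14]. We use the framework of [10], [11]. Two difficulties are specific to grouping. The fate of a link depends on two choices, so the lists are not fixed. Also, the matrices are not small, and the root bound of [10] gives nothing below six groups.

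We overcome the first difficulty by ordering the workers so that each list has a mean known in advance. For the second, we let each worker protect several classes of links and analyze these choices in a single barrier step. Our contributions are the following.

- We prove a matrix form of greedy coloring with the optimal number of colors (**Theorem 1** in Sec. IV).
- We deduce that four groups preserve any Laplacian up to a constant, and that $2M+2$ groups preserve $M$ Laplacians at once. We also find the sharp guarantee for two groups (**Theorem 2**).
- We show that four-group CQ-GGADMM obeys convergence bounds stated in terms of the full physical network (**Theorem 3**). An exactly solvable example shows that two groups can lose a factor of order $N$ (Sec. V).

Section II formulates the problem, Section III describes the grouping procedure, and Section IV states the results. Section V works out the example. The longer proofs are in the appendices.

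## II. Problem Formulation

Let $G=(\mathcal V,\mathcal E)$ be a graph on $N\ge2$ workers with weights $w_e>0$. Its Laplacian is $L_G=\sum_e w_e\beta_e\beta_e^T$, where $\beta_e$ is the signed incidence vector of $e$.

**Assumption 1.** $G$ is connected. It need not be bipartite.

A *$K$-grouping* assigns each worker to one of the groups $1,\dots,K$. Its *retained graph* $H$ consists of the edges between different groups, with their original weights. The grouping has *quality* $c\in(0,1]$ if
$$L_H\succeq c\,L_G. \tag{1}$$
Since $L_H\preceq L_G$, such a grouping preserves every Laplacian eigenvalue, cut and effective resistance within a factor $1/c$.

The workers minimize $\sum_n f_n(\theta)$ over $\theta\in\mathbb R^d$.

**Assumption 2.** Each $f_n$ is convex and differentiable, and the sum has a minimizer $\theta^\star$.

For the learning algorithm we take unit weights. Let $\mathcal N_n^-$ and $\mathcal N_n^+$ be the neighbors of $n$ in earlier and later groups, and let $d_n$ be its degree in $H$. All variables start at zero. In iteration $k+1$ the groups act in order. Worker $n$ computes
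$$\theta_n^{k+1}=\arg\min_\theta\ f_n(\theta)+\Big\langle\theta,\ \alpha_n^k-\rho\!\!\sum_{m\in\mathcal N_n^-}\!\!\hat\theta_m^{k+1}-\rho\!\!\sum_{m\in\mathcal N_n^+}\!\!\hat\theta_m^{k}\Big\rangle+\frac{\rho d_n}{2}\|\theta\|^2, \tag{2}$$
and then quantizes and censors the result to obtain the model $\hat\theta_n^{k+1}$ known to its neighbors. After the last group,
$$\alpha^{k+1}=\alpha^k+\rho L_H\hat\theta^{k+1}. \tag{3}$$
For $K=2$ these are the updates of [1]. With exact messages they are those of [3], [4] on $H$.

**Assumption 3.** For some $C_0\ge0$ and $\psi\in(0,1)$, we have $\|\theta_n^k-\hat\theta_n^k\|\le C_0\psi^k$ for all $n,k$.

Geometrically decreasing censoring thresholds and quantization steps, as in [1], ensure this for every realization of the rounding.

Condition (1) arises naturally in this algorithm. Let $g^\star=(\nabla f_n(\theta^\star))_n$. The smallest optimal edge multiplier on $H$ has squared norm $\langle g^\star,L_H^+g^\star\rangle$, and this quantity enters the initial value of the Lyapunov function of [1]. Every $g^\star$ with zero sum occurs for some losses. Thus (1) says exactly that grouping enlarges this quantity by at most $1/c$, whatever the data.

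## III. Spectral Worker Grouping

We work in a more general setting. An *edge system* assigns to each edge a real positive semidefinite matrix $A_e$, with $\sum_eA_e=I$. Given an ordering $1,\dots,N$ of the workers, let $\mathcal E_n$ be the set of edges joining $n$ to earlier workers. The system is *$D$-degenerate* if some ordering satisfies
$$\sum_{e\in\mathcal E_n}\operatorname{tr}A_e\le D\qquad\text{for all }n. \tag{4}$$
For a grouping, write $A_H=\sum_{e\in H}A_e$.

**Lemma 1.** *The matrices $A_e=w_eL_G^{+/2}\beta_e\beta_e^TL_G^{+/2}$, acting on $\mathbf 1^\perp$, form a 2-degenerate edge system. The direct sum of the systems of $M$ graphs on the same workers is $2M$-degenerate.*

*Proof.* For a nonempty set $U$ of workers, the sum of $A_e$ over the edges inside $U$ is at most $I$ and has rank at most $M(|U|-1)$. Its trace is therefore less than $M|U|$. So for some worker of $U$, the incident edges inside $U$ have total trace less than $2M$. Starting from $U=\mathcal V$, place such a worker last, remove it, and repeat. ∎

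For a single graph, $A_H\succeq cI$ is equivalent to (1).

For $z\in\mathbb R^{\mathcal E}$, define $p(z)=\det\big(\sum_ez_eA_e\big)$. For $b\in\mathbb R^{\mathcal E}$, let $\partial_b=\sum_eb_e\,\partial/\partial z_e$. Inequalities between vectors are coordinatewise. Let $\mathcal P$ be the set of polynomials obtained from $p$ by finitely many operators $1\pm\partial_b$ with $b\ge0$. For $q\in\mathcal P$, define the region above the roots and the barrier function by
$$\Omega(q)=\{z:\ q(z+t\mathbf 1)\ne0\text{ for all }t\ge0\},\qquad \Phi_b^q=\frac{\partial_bq}{q}.$$
In particular, $z\in\Omega(p)$ if and only if $\sum_ez_eA_e\succ0$.

Let $D\ge1$ be an integer, let $a_n$ be the indicator vector of $\mathcal E_n$, and set
$$r=D+1,\qquad \tau=D+\frac1{2r+1}=\frac{r(2r-1)}{2r+1},\qquad \delta=\frac\tau D. \tag{5}$$

---
**Algorithm 1: Spectral Grouping into $K=D+2$ Groups**

1. Order the workers as in (4). Set $Q=\prod_n(1+2r\delta\,\partial_{a_n})^r\,p$ and $z=(1-\delta)\mathbf 1$.
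2. For $n=1,\dots,N$:
   - Let $a_{n,j}$ indicate the edges of $\mathcal E_n$ whose earlier endpoint is in group $j$.
   - One at a time, replace each of the $r$ factors $1+2r\delta\,\partial_{a_n}$ by some $1+2r\delta K\,\partial_{a_{n,j}}$. Choose $j$ so that $z$ stays in $\Omega(Q)$, and mark group $j$ for worker $n$.
   - Put $n$ in a group that it has not marked.
---

Marking a group protects all links from $n$ to the earlier members of that group. An unmarked group exists because $r=K-1$.

## IV. Spectral and Convergence Analysis

The next lemma shows that the choices in Algorithm 1 can be made, provided that $z\in\Omega(Q)$ at the start. It is the argument of [10], [11], together with the observation that the lists may depend on the past.

**Lemma 2.** *Let $\sigma\in\{1,-1\}$, let $u_1,\dots,u_J\ge0$, and suppose $z\in\Omega\big(\prod_j(1+\sigma\partial_{u_j})p\big)$. At step $j$ we are offered a finite list of nonnegative vectors with mean $u_j$. The list may depend on our earlier choices. Then we can choose one vector $b_j$ from each list so that $z+\sigma\sum_jb_j\in\Omega(p)$.*

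*Proof.* See Appendix B. ∎

The key estimate supplies the starting condition.

**Lemma 3.** *Let $r,\tau$ be as in (5). Suppose $q\in\mathcal P$, $z\in\Omega(q)$, $a\ge0$ and $\Phi_a^q(z)\le\tau$. Put $Q=(1+2r\partial_a)^rq$. Then*
$$z-a\in\Omega(Q),\qquad \Phi_b^Q(z-a)\le\Phi_b^q(z)\quad\text{for all }b\ge0.$$

*Proof.* See Appendix C. ∎

Because $\tau$ is strictly larger than $D$, repeated use of Lemma 3 moves the point $\mathbf 1$ strictly past the origin. This margin yields a bound independent of the dimension.

**Theorem 1.** *Let $D\ge1$ be an integer.*

*(i) Every $D$-degenerate edge system has a $(D+2)$-grouping with*
$$A_H\succeq c_DI,\qquad c_D=\frac1{2(D+1)^3(D+2)(2D+1)}.$$

*(ii) The number $D+2$ is optimal. For every $\varepsilon>0$, there is a $D$-degenerate edge system in which every $(D+1)$-grouping has $\lambda_{\min}(A_H)\le\varepsilon$.*

*(iii) For every $K$, every $D$-degenerate edge system has a $K$-grouping with $A_H\succeq\big(1-(1+\sqrt D)^2/K\big)I$.*

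*Proof.* See Appendix D. ∎

If the $A_e$ are mutually orthogonal rank-one projections, then $A_H\succ0$ means that the grouping is a proper coloring, and greedy coloring uses $D+1$ colors [7]. Passing to arbitrary matrices therefore costs exactly one color.

**Theorem 2.** *Consider weighted networks satisfying Assumption 1.*

*(i) Every network has a 4-grouping of quality $1/1080$. In particular, it has two bipartite subgraphs with $L_{H_1}+L_{H_2}\succeq L_G/1080$.*

*(ii) Every network has a 2-grouping of quality $1/N$. On an odd ring with unit weights, no 2-grouping does better.*

*(iii) Any $M$ networks on the same workers have a common $(2M+2)$-grouping of quality $c_{2M}$ in each network. For some $M$ networks, every grouping into fewer than $2M$ groups disconnects one of them.*

*(iv) For $K\ge6$, every network has a $K$-grouping of quality $1-(3+2\sqrt2)/K$. On the complete graph with $K+1$ workers and unit weights, the quality is at most $1-2/(K+1)$.*

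*Proof.* See Appendix E. ∎

The last result transfers these guarantees to learning. Its proof uses the standard ADMM Lyapunov function of [1], [4]. Write $f(\theta)=\sum_nf_n(\theta_n)$, and define
$$W^k=2\langle\nabla f(\theta^k)-g^\star,\ \theta^k-\theta^\star\rangle,\qquad V_G=\frac{\langle g^\star,L_G^+g^\star\rangle}{\rho}+\rho|\mathcal E|\,\|\theta^\star\|^2.$$
Here $\theta^k-\theta^\star$ is taken worker by worker. By convexity, $W^k/2$ bounds the Lagrangian gap $f(\theta^k)-f(\theta^\star)-\langle g^\star,\theta^k-\theta^\star\rangle\ge0$.

**Theorem 3.** *Suppose Assumptions 1–3 hold and the grouping has quality $c$. Let*
$$\eta=\frac{C_0\psi\sqrt{2\rho|\mathcal E|}}{1-\psi},\qquad \Gamma=\big(\sqrt{V_G/c}+8\eta\big)^2 .$$

*(i) We have $\sum_{k\ge1}W^k\le\Gamma$. The averages $\bar\theta^k=\frac1k\sum_{j=1}^k\hat\theta^j$ satisfy*
$$\sum_{\{n,m\}\in\mathcal E}\|\bar\theta_n^k-\bar\theta_m^k\|^2\le\frac{4\Gamma}{c\rho k^2},$$
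*where the sum includes the discarded links.*

*(ii) Suppose also that each $f_n$ is $\mu$-strongly convex with $\ell$-Lipschitz gradient. Let $\Delta$ be the maximum degree of $G$, and take $\rho=\sqrt{\mu\ell}/\Delta$. Then $\|\theta^k-\theta^\star\|^2=O(\zeta^k)$ for every*
$$\zeta>\max\{\psi,(1+1/T)^{-1/2}\},\qquad T=\frac{8\Delta\sqrt{\ell/\mu}}{c\,\lambda_2(L_G)}.$$

*Proof.* See Appendix F. ∎

By Theorem 2, these bounds hold on every network with four phases per iteration and an absolute constant $c$.

## V. An Exactly Solvable Example

Take a ring with $N$ odd, scalar models and exact messages. A 2-grouping that keeps the ring connected retains a path $0,1,\dots,N-1$ and discards the link between its ends. Let
$$f_0(\theta)=\tfrac12(\theta-1)^2,\qquad f_{N-1}(\theta)=\tfrac12(\theta+1)^2,$$
and let all other losses vanish. Then $\theta^\star=0$ and $V_G<1/\rho$. By Theorem 3, any grouping of quality $c$ has $\sum_kW^k\le1/(c\rho)$, independently of $N$. In contrast, the two-group iterates satisfy
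$$\theta_0^k=\frac1{1+\rho}\quad\text{for }1\le k\le\frac{N-1}2,\qquad\text{so}\qquad\sum_kW^k\ge\frac{N-1}{(1+\rho)^2}. \tag{6}$$

To prove (6), note that $\theta_0^k$ depends only on the losses and degrees of workers within $2k-1\le N-2$ hops. We may therefore replace the path by a half-line.

Write $\alpha_j^k=\phi_j^k-\phi_{j-1}^k$, where $\phi_{-1}^k=0$ and $\phi_j^k=\rho\sum_{i\le k}(\theta_j^i-\theta_{j+1}^i)$. We claim that $\phi_j^k=\rho\theta_m^k$, where $m$ is the tail endpoint of $\{j,j+1\}$. This holds at $k=0$. If it holds at $k$, then (2) gives
$$\theta_j^{k+1}=\theta_{j-1}^k\ \text{ for heads }j\ge1,\qquad \theta_j^{k+1}=\tfrac12(\theta_{j-1}^{k+1}+\theta_{j+1}^{k+1})\ \text{ for tails }j\ge1.$$
Hence $\phi$ increases by $\rho(\theta_m^{k+1}-\theta_m^k)$ on each edge at a tail $m$, which proves the claim. Whether worker 0 is a head or a tail, its update now reduces to $(1+\rho)\theta_0^{k+1}=1$.

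The spectral gap of this path is within a factor 4 of that of the ring. The gap alone therefore misses the loss in (6), while condition (1) detects it.

## VI. Conclusions

Four groups, or two head–tail splits, preserve the Laplacian of every network up to an absolute constant, and one split does not. The least sufficient number of splits is therefore exactly two. The least sufficient number of groups is three or four, and we have not decided which. By Theorem 1(ii), a proof for three would need more about Laplacians than their 2-degeneracy. Our constants are not optimized. Algorithm 1 is finite, but we do not claim that it runs in polynomial time.

## VII. Appendices

### A. Basic facts and an inequality

The first three facts are standard, and we include their proofs. Let $q\in\mathcal P$ and $b\ge0$. The top homogeneous part of $q$ is $p$. So for strictly positive $b$, the polynomial $s\mapsto q(z+sb)$ has degree $\deg p$ and leading coefficient $p(b)>0$. It is monic for $b=\mathbf 1$.

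**(F1)** *If all $\operatorname{Im}z_e>0$, then $q(z)\ne0$ and $\operatorname{Im}\Phi_b^q(z)\le0$. If $z$ is real, then $s\mapsto q(z+sb)$ is real-rooted or identically zero.*

The polynomial $p$ does not vanish when all $\operatorname{Im}z_e>0$, because $\sum_e(\operatorname{Im}z_e)A_e\succ0$. Suppose $q$ has the same property. At such a point, all roots $s_i$ of $q(z+sb)$ have negative imaginary part. So $\Phi_b^q(z)=-\sum_i1/s_i$ is zero or has negative imaginary part. Hence $(1\pm\partial_b)q=q\,(1\pm\Phi_b^q)$ does not vanish there, and induction gives the first statement. For the second, apply Hurwitz's theorem to $q(z+sb+i\epsilon\mathbf 1)$ as $\epsilon\downarrow0$.

**(F2)** *The set $\Omega(q)$ is open. If $q$ does not vanish on a segment that starts in $\Omega(q)$, then the segment lies in $\Omega(q)$.*

The largest root of $t\mapsto q(z+t\mathbf 1)$ is continuous in $z$. It is negative exactly on $\Omega(q)$, and it can equal zero only where $q$ vanishes.

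**(F3)** *If $z\in\Omega(q)$, then $q(z)>0$, $z+b\in\Omega(q)$, and*
$$q(z+sb)=q(z)\prod_i(1+\varphi_is),\qquad\varphi_i>0,\qquad\sum_i\varphi_i=\Phi_b^q(z).$$
*Consequently, $\Omega(q)\subseteq\Omega((1+\partial_b)q)$.*

For strictly positive $b$, the roots of $q(z+sb)$ are real, nonzero and continuous in $b$. They are negative for $b=\mathbf 1$, so they are always negative. Thus $q(z)>0$ and $q(z+b)>0$. Applying this to $z-\epsilon\mathbf 1\in\Omega(q)$ gives $q(z+b)>0$ for all $b\ge0$. The remaining claims follow from this and (F1).

We also use the interlacing lemma of Marcus, Spielman and Srivastava, in the form given in [11, Theorem 2.1 and Lemma 2.2].

**(F4)** *Suppose all convex combinations of finitely many monic polynomials of the same degree are real-rooted. Then one of them has largest root at most that of their mean.*

Lemma 3 rests on the following one-variable inequality. The reduction to equal parameters is Hoeffding's [15], and the final comparison is of the type used by Darroch [16] for sums of Bernoulli variables. Here the parameters may exceed 1.

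**Lemma 4.** *Let $r,\tau$ be as in (5), let $\gamma\ge2r$, and define $F_\gamma(g)=\big[(1+\gamma\frac d{ds})^rg\big](-1)$. Suppose $g(s)=\prod_i(1+\varphi_is)$ with $\varphi_i\ge0$ and $\sum_i\varphi_i\le\tau$. Then*
$$F_\gamma(sg)\ge0\qquad\text{and}\qquad F_\gamma(g)\ge1.$$

*Proof.* The second inequality follows from the first by induction on the number of factors, since $F_\gamma(1)=1$ and $F_\gamma((1+\varphi s)g)=F_\gamma(g)+\varphi F_\gamma(sg)$.

The quantity $F_\gamma(sg)$ is symmetric in the $\varphi_i$ and affine in each. For a fixed number of factors, minimize it over the admissible parameters, and take a minimizer with the fewest nonzero entries. Suppose two nonzero entries differ. With their sum fixed, the objective is affine in their product, and the product can be moved both up and down. The objective is therefore constant in the product, and we can merge the two entries, a contradiction. So it suffices to treat $g=(1+\varphi s)^n$ with $n\varphi\le\tau$.

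Put $m_j=F_\gamma((s+1)^j)$. Then $m_j=\gamma^jr!/(r-j)!$ for $j\le r$, and $m_j=0$ for $j>r$.

*Case $n<r$.* For $j\le r$,
$$F_\gamma(s^j)=\sum_{i=0}^j(-1)^{j-i}\binom jim_i.$$
Consecutive terms have absolute ratio $(j-i)(r-i)\gamma/(i+1)\ge1$, and the last term is positive. So the sum is nonnegative. The polynomial $sg$ has nonnegative coefficients and degree at most $r$, which gives the claim.

*Case $n\ge r$.* Now $0<\varphi<1$, and $g=\sum_jg_j(s+1)^j$ with $g_j=\binom nj\varphi^j(1-\varphi)^{n-j}$. Since $m_0\le\dots\le m_r$ and $m_r=\gamma m_{r-1}$,
$$F_\gamma(sg)=\sum_{j=0}^r(m_{j+1}-m_j)g_j\ \ge\ m_r\big[(1-1/\gamma)g_{r-1}-g_r\big].$$
As $r-1<\tau<r$, the ratio $(n-r+1)/(n-\tau)$ decreases in $n$. Therefore
$$\frac{g_r}{g_{r-1}}=\frac{(n-r+1)\varphi}{r(1-\varphi)}\le\frac{\tau(n-r+1)}{r(n-\tau)}\le\frac{\tau}{r(r-\tau)}=1-\frac1{2r}\le1-\frac1\gamma.\qquad∎$$

### B. Proof of Lemma 2

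We first replace $u_1,u_2,\dots$ by $b_1,b_2,\dots$ in turn, keeping $z$ above the roots. At step $j$, write the current polynomial as $(1+\sigma\partial_{u_j})q$ with $q\in\mathcal P$. The polynomial
$$t\mapsto[(1+\sigma\partial_b)q](z+t\mathbf 1)$$
is affine in $b$, and it is monic and real-rooted for every $b\ge0$. By (F4), some $b_j$ in the offered list keeps its largest root negative. Only the mean of the list was used, so its dependence on earlier choices does not matter. At the end,
$$z\in\Omega\Big(\prod_j(1+\sigma\partial_{b_j})\,p\Big).$$

It remains to prove, and then apply $J$ times, the implication
$$y\in\Omega((1+\sigma\partial_b)q)\ \Longrightarrow\ y+\sigma b\in\Omega(q). \tag{7}$$
This is a form of the comparison of Cohen and Brändén [11, Theorem 5.2]. Since $y$ may be replaced by $y+t\mathbf 1$ for any $t\ge0$, it suffices to show that $q(y+\sigma b)\ne0$.

Let $h(s)=q(y+sb)$. By (F3), $h+\sigma h'>0$ on $[0,\infty)$. In particular, $h$ is not identically zero, so it is real-rooted. Suppose $h(\sigma)=0$.

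- If $\sigma=1$, then $e^sh(s)$ has positive derivative on $[0,\infty)$. So $h(0)<0$, the root 1 is simple, and all other roots are negative. Hence $h'(0)/h(0)\ge-1$, which gives $h(0)+h'(0)\le0$.
- If $\sigma=-1$, then $e^{-s}h(s)$ strictly decreases to zero on $[0,\infty)$. So $h(0)>0$ and all roots are negative. The root $-1$ gives $h'(0)/h(0)\ge1$, so $h(0)-h'(0)\le0$.

Both cases contradict $h(0)+\sigma h'(0)>0$. ∎

### C. Proof of Lemma 3

By (F3), $g(s)=q(z+sa)/q(z)$ equals $\prod_i(1+\varphi_is)$, with $\varphi_i>0$ and $\sum_i\varphi_i\le\tau$. For $0<t\le1$, Lemma 4 gives
$$\frac{Q(z-ta)}{q(z)}=F_{2r/t}\big(s\mapsto g(ts)\big)\ge1.$$
Also, $z\in\Omega(Q)$ by (F3). Hence $z-a\in\Omega(Q)$ by (F2).

Fix $b\ge0$ and let $h(s)=\partial_bq(z+sa)/q(z)$. The real rational function $h(s)/g(s)=\Phi_b^q(z+sa)$ has nonpositive imaginary part on the upper half-plane. This follows from (F1) at $z+sa+i\epsilon\mathbf 1$ by letting $\epsilon\downarrow0$. Such a function has only simple real poles with nonnegative residues, and its polynomial part is affine with nonpositive slope. Thus
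$$\frac{h(s)}{g(s)}=c_0-c_1s+\sum_i\frac{\varrho_i}{s+1/\varphi_i},\qquad c_1,\varrho_i\ge0.$$
By (F3), it is nonnegative for all $s\ge0$, so $c_1=0$. Subtracting its value at $s=0$ and multiplying by $g$, we obtain
$$h(s)=\Phi_b^q(z)\,g(s)-\sum_i\varrho_i\varphi_i^2\;s\,\frac{g(s)}{1+\varphi_is}.$$
Lemma 4 applies to each $g(s)/(1+\varphi_is)$, so $F_{2r}(h)\le\Phi_b^q(z)F_{2r}(g)$. Finally, $F_{2r}(g)>0$ and $F_{2r}(h)/F_{2r}(g)=\Phi_b^Q(z-a)$. ∎

### D. Proof of Theorem 1

*Part (i).* We have $\mathbf 1\in\Omega(p)$, and by (4),
$$\Phi^p_{\delta a_n}(\mathbf 1)=\delta\sum_{e\in\mathcal E_n}\operatorname{tr}A_e\le\tau\qquad\text{for all }n.$$
Apply Lemma 3 with $a=\delta a_1,\dots,\delta a_N$ in turn. No barrier increases, so its hypothesis holds at every step. Since $\sum_na_n=\mathbf 1$, we get
$$(1-\delta)\mathbf 1\in\Omega\Big(\prod_n(1+2r\delta\,\partial_{a_n})^r\,p\Big).$$

Now run Algorithm 1 with $K=r+1$. This is Lemma 2 with $\sigma=1$ and $J=rN$. Each of the $r$ lists of worker $n$ is $(2r\delta Ka_{n,j})_{j=1}^K$, whose mean is $2r\delta a_n$ however the earlier workers were grouped.

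Every chosen vector is supported on retained edges, and each edge occurs in at most $r$ of them. Lemma 2 therefore gives
$$2r^2\delta K\,A_H\succ(\delta-1)I.$$
By (5), $(\delta-1)/\delta=1/(r(2r-1))$. Hence $A_H\succeq I/\big(2r^3(r+1)(2r-1)\big)=c_DI$.

*Part (ii).* Let $K=D+1$ and $n\ge3$. Take a clique on workers $1,\dots,K$, followed by workers $v_i$, $i\in\mathbb Z_n$, each adjacent to the whole clique. Give each clique edge the projection onto a coordinate of its own.

For the other edges, define vectors in $\mathbb R^n$ by
$$y_{i,1}=\frac{\mathbf e_i-\mathbf e_{i+1}}2,\qquad y_{i,j}=\frac{\mathbf e_i+\mathbf e_{i+1}}{2\sqrt D}\quad(2\le j\le K).$$
The matrix $Y$ with these columns satisfies $YY^T=I$, and $\sum_j\|y_{i,j}\|^2=1$ for each $i$. Let $P=I-Y^TY$, the projection onto $\ker Y$. Give the edge $\{v_i,j\}$ the matrix $P\mathbf e_{(i,j)}\mathbf e_{(i,j)}^TP$, acting on $\ker Y$, which we take orthogonal to the clique coordinates. All the edge matrices sum to the identity, and their traces at $v_i$ sum to $K-1=D$. The system is therefore $D$-degenerate.

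If a $K$-grouping discards a clique edge, then $A_H$ is singular. Otherwise, each $v_i$ loses exactly one edge $\{v_i,j_i\}$. Let $Y_S$ be the square matrix with columns $y_{i,j_i}$. The discarded vectors have Gram matrix $I-Y_S^TY_S$, so
$$\lambda_{\min}(A_H)=1-\|I-Y_S^TY_S\|=\sigma_{\min}(Y_S)^2.$$
Choose the signs of $x\in\{\pm1\}^n$ successively so that $\langle y_{i,j_i},x\rangle=0$ for $n-1$ values of $i$. The remaining inner product has modulus at most 1. Thus $\sigma_{\min}(Y_S)^2\le1/n$, and we take $n\ge1/\varepsilon$.

*Part (iii).* We use [10, Theorem 5.1]. It states that if positive semidefinite matrices $B_n$ sum to $I$ and have traces at most $D$, then the largest root in $t$ of
$$\prod_n\Big(1-\frac{\partial}{\partial y_n}\Big)\det\Big(tI+\sum_ny_nB_n\Big)\Big|_{y=0}$$
is at most $(1+\sqrt D)^2$. With $B_n=\sum_{e\in\mathcal E_n}A_e$, this says that $t\mathbf 1\in\Omega\big(\prod_n(1-\partial_{a_n})p\big)$ for all $t>(1+\sqrt D)^2$.

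Apply Lemma 2 with $\sigma=-1$. Offer worker $n$ the list $(Ka_{n,j})_{j=1}^K$, and put it *in* the chosen group. The chosen vectors sum to $K$ times the indicator of the discarded edges, so $K(I-A_H)\prec tI$. There are finitely many groupings, so we may let $t$ decrease to $(1+\sqrt D)^2$. ∎

### E. Proof of Theorem 2

The existence statements in (i), (iii) and (iv) follow from Lemma 1 and Theorem 1, with $c_2=1/1080$. For the two bipartite subgraphs in (i), label the four groups by two bits, and let $H_i$ contain the edges whose endpoints differ in bit $i$.

For the obstruction in (iii), decompose the complete graph on $2M$ workers into $M$ Hamiltonian paths, by Walecki's classical construction. With fewer than $2M$ groups, some edge is discarded and its path becomes disconnected.

For the obstruction in (iv), some edge $e$ is discarded. For $x=\beta_e$, it contributes 4 to $x^TL_Gx=2(K+1)$.

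For the obstruction in (ii), a 2-grouping of an odd ring discards an edge. Let $x=(0,1,\dots,N-1)$ along the remaining path. Then $x^TL_Hx\le N-1$, while $x^TL_Gx=N(N-1)$.

For existence in (ii), we average with determinant weights, as in volume sampling [17]. The weight of a forest is the product of its edge weights. Let $t(H)$ be the total weight of the spanning trees of $H$. For $e\in\mathcal E$, let $t_e(H)$ be the total weight of the two-component spanning forests of $H$ that separate the endpoints of $e$. For connected $H$, Kirchhoff's formula gives $\beta_e^TL_H^+\beta_e=t_e(H)/t(H)$.

Sum over the $2^{N-1}$ two-groupings, identified up to exchanging the groups. Each spanning tree is retained by exactly one of them, and each two-component spanning forest by exactly two. Hence $\sum_Ht(H)=t(G)$, and
$$\sum_{H\text{ connected}}t(H)\operatorname{tr}(L_GL_H^+)\le2\sum_ew_et_e(G)=2(N-1)\,t(G).$$
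So some connected $H$ has $\operatorname{tr}(L_GL_H^+)\le2(N-1)$. The $N-1$ eigenvalues of $L_GL_H^+$ on $\mathbf 1^\perp$ are all at least 1. The largest is therefore at most $N$. ∎

### F. Proof of Theorem 3

Orient each retained edge $e=(n,m)$ from the earlier group to the later one. Let $\mathbf B$ be the incidence matrix, with entry $1$ at $n$ and $-1$ at $m$, so that $\mathbf B\mathbf B^T=L_H$. Let $\mathbf C$ be the directed adjacency matrix and $\mathbf D$ the degree matrix of $H$.

Write $\alpha^k=\mathbf B\lambda^k$, where $\lambda^0=0$ and $\lambda^{k+1}=\lambda^k+\rho\mathbf B^T\hat\theta^{k+1}$. Put $\lambda^\star=-\mathbf B^TL_H^+g^\star$, and define
$$u^k=\theta^k-\theta^\star,\quad\hat u^k=\hat\theta^k-\theta^\star,\quad\epsilon^k=u^k-\hat u^k,\quad y^k=\lambda^k-\lambda^\star,\quad h^k=\nabla f(\theta^k)-g^\star.$$
Equations (2) and (3) give
$$h^{k+1}+\mathbf By^{k+1}+\rho\mathbf C(\hat u^{k+1}-\hat u^k)+\rho\mathbf D\epsilon^{k+1}=0. \tag{8}$$
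Consider the Lyapunov function
$$V^k=\frac{\|y^k\|^2}\rho+\rho\sum_{(n,m)}\|\hat u_m^k\|^2.$$
Since $\|\lambda^\star\|^2=\langle g^\star,L_H^+g^\star\rangle$, condition (1) gives $V^0\le V_G/c$.

Take the inner product of (8) with $2\hat u^{k+1}$. Using $y_e^{k+1}-y_e^k=\rho(\hat u_n^{k+1}-\hat u_m^{k+1})$ and completing squares, we get
$$V^{k+1}-V^k+\rho\sum_{(n,m)}\|\hat u_n^{k+1}-\hat u_m^k\|^2+2\langle h^{k+1}+\rho\mathbf D\epsilon^{k+1},\hat u^{k+1}\rangle=0.$$
By (8) again, the last term equals $W^{k+1}+2\rho\langle\mathbf D\epsilon^{k+1},\epsilon^{k+1}\rangle+2R$, where
$$R=\sum_{e=(n,m)}\Big[\big\langle2(y_e^{k+1}+\rho\hat u_m^{k+1})-(y_e^k+\rho\hat u_m^k),\ \epsilon_n^{k+1}\big\rangle+\big\langle\rho\hat u_m^{k+1}-y_e^{k+1},\ \epsilon_m^{k+1}\big\rangle\Big].$$
We have $\sum_e\|y_e^k\pm\rho\hat u_m^k\|^2\le2\rho V^k$. With $\eta_k=C_0\psi^k\sqrt{2\rho|\mathcal E|}$, the Cauchy–Schwarz inequality yields
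$$V^{k+1}+W^{k+1}\le V^k+2\eta_{k+1}\big(3\sqrt{V^{k+1}}+\sqrt{V^k}\big). \tag{9}$$

*Part (i).* Let $\bar V=\max_{j\le k}V^j$. Summing (9) gives $\bar V\le V^0+8\eta\sqrt{\bar V}$, so $\sqrt{\bar V}\le\sqrt{V^0}+8\eta$. Summing once more gives $V^k+\sum_{j=1}^kW^j\le\Gamma$.

Moreover, $\rho k\,\mathbf B^T\bar\theta^k=y^k-y^0$ has squared norm at most $4\rho\Gamma$. Thus $\langle\bar\theta^k,L_H\bar\theta^k\rangle\le4\Gamma/(\rho k^2)$, and (1) gives the bound on $G$.

*Part (ii).* Strong convexity and cocoercivity give $W^k\ge\mu\|u^k\|^2+\|h^k\|^2/\ell$. The vector $y^{k+1}$ lies in the range of $\mathbf B^T$, and $\rho\|\mathbf C\|\le\sqrt{\mu\ell}$. Hence (1) and (8) give
$$c\lambda_2(L_G)\|y^{k+1}\|^2\le4\big(\|h^{k+1}\|^2+\mu\ell\|u^{k+1}\|^2+\mu\ell\|u^k\|^2\big)+O(\psi^{2k}).$$
The second term of $V^{k+1}$ is at most $2\sqrt{\mu\ell}\,\|u^{k+1}\|^2+O(\psi^{2k})$. Since $c\lambda_2(L_G)\le2\Delta$, these estimates combine to give
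$$V^{k+1}\le T(W^{k+1}+W^k)+O(\psi^{2k}).$$
The sequence $V^k$ is bounded by part (i), so two consecutive instances of (9) give
$$(1+1/T)V^{k+1}\le V^{k-1}+O(\psi^k).$$
Therefore $V^k=O(\zeta^k)$. Finally, (9) gives $\mu\|u^{k+1}\|^2\le W^{k+1}\le V^k+O(\psi^k)$. ∎
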